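# Rows and Columns Determine the Minimum of Truncated Quadratic and Half-Quadratic Regularization up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimum of the denoising energy with truncated quadratic regularization, and more generally with any half-quadratic potential, on a $d$-dimensional pixel grid. We prove that it equals the sum of the minima of the one-dimensional problems on the rows and columns, up to a factor that depends only on $d$. The proof also gives an explicit near-minimizer and a formula for the minimum in terms of finite differences of the data, valid up to a similar factor. There are three consequences. The standard convex relaxation has a bounded gap. The same reduction to lines holds for the Mumford–Shah functional. Finally, a linear-time initialization gives the preconditioned difference of convex algorithm a global guarantee that is uniform in the parameters.

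## 1 Introduction

Let $\Omega=\prod_{k=1}^d\{0,\dots,n_k-1\}$ be a grid of $N$ pixels and let $g:\Omega\to\mathbb R^p$ be an image. The subject of this paper is the energy

$$F(x)=\sum_{v\in\Omega}|x(v)-g(v)|^2+\sum_{e\subset\Omega}\phi(|\nabla_e x|).\tag{1.1}$$

Here $e=\{v,v+\mathbf e_k\}$ runs over the edges of the grid, $\nabla_ex=x(v+\mathbf e_k)-x(v)$, and $|\cdot|$ is the Euclidean norm. The potential $\phi:[0,\infty)\to[0,\infty)$ satisfies

$$\phi(0)=0,\qquad \phi\text{ is nondecreasing},\qquad \phi(t)/t^2\text{ is nonincreasing on }(0,\infty).\tag{H}$$

The main example is the truncated quadratic $\phi(t)=\min(\mu t^2,\lambda)$. Condition (H) holds whenever $\phi(0)=0$ and $\phi(\sqrt{\cdot})$ is concave and nondecreasing, which is the usual assumption of half-quadratic regularization [14]. It therefore covers the Potts, total variation, Huber, Geman–McClure, logarithmic and $t^q$ ($0<q\le2$) potentials, and all their truncations.

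The truncated quadratic model goes back to the line process of Geman and Geman [15] and the weak membrane of Blake and Zisserman [4]. It is a discretization of the Mumford–Shah functional [7, 17]. Deng and Sun [10] minimize it by a preconditioned difference of convex algorithm (DCA) and analyze convergence to a stationary point. Such an analysis does not compare the limit with the global minimum, and in their experiments another method reaches a lower energy. The gap can be large: Example 1 below gives ratios of order $\mu$ and $\sqrt\mu$ for the two natural starting points.

Several global guarantees are known. On finite label sets, graph cuts solve the Potts model within a factor 2 [5]; see [12] for real-valued signals. For a quadratic truncated at height $M$ on integer labels, linear programming [8] and range moves [16] give a factor $O(\sqrt M)$, which grows as the labels are refined. With a general forward operator the problem is NP-hard [1]. On a single line, the truncated quadratic and Potts problems are solved exactly by dynamic programming, and effective splitting methods for images are built from such line solves [18, 19]. This raises the question of how much the lines know about the image.

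Define

$$\mathcal L(g)=\sum_{\Lambda}\ \min_{z:\Lambda\to\mathbb R^p}\Big\{\sum_{v\in\Lambda}|z(v)-g(v)|^2+\sum_{e\subset\Lambda}\phi(|\nabla_ez|)\Big\},\tag{1.2}$$

where $\Lambda$ runs over all axis-parallel lines of $\Omega$. For $d=2$ these are the rows and columns. Our main result is

$$\tfrac1d\,\mathcal L(g)\ \le\ \min F\ \le\ C_d\,\mathcal L(g),\tag{1.3}$$

with $C_d$ independent of $\Omega$, $g$, $p$ and $\phi$. The left inequality is immediate. The difficulty on the right is that each line is optimized on its own. Neighbouring rows may use unrelated values and jumps, and without convexity their solutions cannot be averaged.

The paper makes four contributions. First, we prove (1.3) for every potential satisfying (H). Second, we show that $\min F$ is comparable to an explicit sum of finite differences of $g$, and we construct a near-minimizer without solving any optimization problem. Third, for the truncated quadratic this construction takes $O(N+\log\mu)$ operations, and the preconditioned DCA started from it stays within a constant factor of the global minimum in expectation. Fourth, we deduce a bounded gap for the convex relaxation of [8] applied to (1.1), and the analogue of (1.3) for the continuous Mumford–Shah functional.

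We know of no earlier inequality of the form (1.3) for the truncated quadratic or the Potts energy. Its closest relatives concern convex problems. Haar thresholding gives near-minimizers of the planar total variation model [9], and reductions to axis-parallel lines are used in monotonicity testing [11]. Brezis, Seeger, Van Schaftingen and Yung [6] characterize $BV$ by counting differences above a distance-dependent threshold, and the stopping rule in Lemma 3 is of the same kind as the one in their Proposition 2.3. We also use randomly shifted dyadic grids, as in [3], and a growing spatial scale paired with a shrinking intensity tolerance, as in [13]. The main new step is the counting argument of Lemma 5.

Section 2 constructs the near-minimizer and proves (1.3). Section 3 contains the applications, and Section 4 discusses the limits of the result.

## 2 Reduction to lines: construction and lower bound

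### 2.1 Preliminaries and thresholds

Throughout, $C$ denotes a constant that depends only on $d$. Distances between pixels are measured in the maximum norm $|\cdot|_\infty$. By (H), $\phi$ is lower semicontinuous, so all the minima above exist, and

$$\phi(at)\le a^2\phi(t)\qquad(a\ge1).\tag{2.1}$$

Projection onto the convex hull of $g(\Omega)$ increases no term of (1.1) or (1.2), and the function constructed below takes its values in this hull. If $\phi$ is unbounded, we may therefore replace it by $\phi(\min(t,\operatorname{diam}g(\Omega)))$, which still satisfies (H). So we assume that $\phi$ is bounded.

Extend $g$ to $\mathbb Z^d$ by even reflection in the planes $v_k=-\frac12$ and $v_k=n_k-\frac12$. The extension is periodic, with period box $\Omega^*=\prod_k\{0,\dots,2n_k-1\}$.

**Definition 1 (thresholds and widths).** Let $j\ge0$. For each integer $1\le w\le2^j$, the set $\{t>0:\ w\phi(t/w)\le2^jt^2\}$ is a nonempty half-line. Let $\delta_j\ge0$ be the smallest left endpoint of these half-lines, and let $w_j$ be a value of $w$ that attains it.

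Thus $\delta_j$ is the contrast above which a transition, spread over $w_j$ edges, is cheaper than an error of the same size on $2^j$ pixels.

**Lemma 1.** *The following statements hold.*

1. *$w_j\phi(t/w_j)\le2^jt^2$ for all $t\ge\delta_j$.*
2. *$\delta_{j+1}\le\delta_j/\sqrt2$, and hence $\sum_{i\ge j}\delta_i\le4\delta_j$.*
3. *If $z_0,\dots,z_m\in\mathbb R^p$ and $m\le2^j$, then*
$$2^j\min(|z_m-z_0|,\delta_j)^2\le4\sum_{l=1}^m\phi(|z_l-z_{l-1}|).$$

*Proof.* Statement 1 holds for $t>\delta_j$ by definition, and for $t=\delta_j$ by monotonicity of $\phi$. For $t>\delta_j$ we have $w_j\phi(t/(\sqrt2w_j))\le2^jt^2=2^{j+1}(t/\sqrt2)^2$, which gives statement 2.

For statement 3, take $0<t<\min(|z_m-z_0|,\delta_j)$ and put $s_l=\min(|z_l-z_{l-1}|,t)$. Then $\sum_l s_l\ge t$, so the terms with $s_l\ge t/2^{j+1}$ add up to at least $t/2$. For such a term, choose an integer $1\le w\le2^j$ with $s_l\le t/w\le2s_l$. Since $t<\delta_j$, (2.1) gives

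$$2^jt^2<w\phi(t/w)\le\frac{t^2}{ws_l^2}\,\phi(s_l)\le\frac{2t}{s_l}\,\phi(s_l).$$

Hence $\sum_l\phi(s_l)\ge2^jt^2/4$. Now let $t$ increase to its upper limit. ∎

**Definition 2.** A point $v\in\mathbb Z^d$ is *$j$-isolated* if there is a direction $k$ such that $|g(v\pm2^j\mathbf e_k)-g(v)|>\delta_j/d$ for both signs. Write $\Delta_hg(v)=g(v+h)-g(v)$ and set

$$\mathcal A_j=\max_{|h|_\infty\le16\cdot2^j}\ \sum_{v\in\Omega^*}|\Delta_hg(v)|^2\,\mathbf 1\big[\delta_{j+1}<|\Delta_hg(v)|\le8\delta_j\big],$$

$$\mathcal B_j=\delta_j^2\,\#\{v\in\Omega^*:v\text{ is }j\text{-isolated}\},$$

$$\mathcal N(g)=\sum_{e\subset\Omega,\ |\nabla_eg|>\delta_0}\phi(|\nabla_eg|)\ +\ \sum_{j\ge0}(\mathcal A_j+\mathcal B_j).\tag{2.2}$$

We will prove $\min F\le C\mathcal N(g)$ and then $\mathcal N(g)\le C\mathcal L(g)$.

### 2.2 A multilevel near-minimizer

Each pixel walks through coarser and coarser lattices, always moving to a nearby node of similar intensity.

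> **Algorithm 1** (multilevel near-minimizer of $F$)
>
> 1. Set $L_0=\mathbb Z^d$. Given $L_j$, draw $L_{j+1}$ uniformly among the $2^d$ cosets of $2^{j+1}\mathbb Z^d$ contained in $L_j$.
> 2. Let $\zeta_j$ be independent and uniform on $\{0,\dots,w_j-1\}^d$, the same for all pixels. Let $q_j(v)\in L_j$ be obtained by rounding each coordinate of $v+\zeta_j$ down. Define the window $Q_j(v)=\{u\in L_j:|u-q_j(v)|_\infty\le3\cdot2^j\}$.
> 3. For each $v\in\Omega$, set $u_0=v$. Given $u_j$, let $u_{j+1}$ be the lexicographically first $u\in Q_{j+1}(v)$ with $|g(u)-g(u_j)|\le\delta_j$. If there is none, the walk *stops at level $j$* and $Z(v)=g(u_j)$. If it never stops, set $Z(v)=\lim_jg(u_j)$.
> 4. Output $\hat x(v)=\mathbb E_\zeta Z(v)$, the average over the $\zeta_j$ with the lattices fixed.

Section 3.1 shows that the construction is finite and fast for the truncated quadratic. We have $|q_j(v)-v|_\infty<2^j$. Hence, whenever the walk reaches level $j$,

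$$|u_j-v|_\infty<4\cdot2^j,\qquad|Z(v)-g(u_j)|\le4\delta_j.\tag{2.3}$$

**Lemma 2.** *If the walk stops at level $j$, then some point of $L_j$ within distance $2^j$ of $u_j$ is $j$-isolated.*

*Proof.* Suppose not. Start at $u_j$ and treat the coordinates in turn. If a coordinate is not that of a point of $L_{j+1}$, change it by $\pm2^j$, choosing the sign so that $g$ changes by at most $\delta_j/d$. We arrive at $u\in L_{j+1}$ with $|u-u_j|_\infty\le2^j$ and $|g(u)-g(u_j)|\le\delta_j$.

The distance $|q_j(v)-q_{j+1}(v)|_\infty$ is a multiple of $2^j$ and is less than $3\cdot2^j$. Therefore $|u-q_{j+1}(v)|_\infty\le(1+3+2)2^j$. So $u\in Q_{j+1}(v)$, and the walk does not stop. ∎

**Proposition 1.** *$\mathbb E\,F(\hat x)\le C\mathcal N(g)$, where the expectation is over the lattices.*

*Proof.* Let $K_j(v)=\{v\}\cup\{u\in L_j:|u-v|_\infty\le8\cdot2^j\}$. Let $T_j(v)$ be the largest of the following numbers:

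- $0$;
- $\delta_j$, if $K_j(v)$ contains a $j$-isolated point;
- every difference $|g(u)-g(u')|$ with $u,u'\in K_j(v)$ that lies in $(\delta_{j+1},8\delta_j]$.

Then $T_j(v)$ does not depend on $\zeta$, and it is either $0$ or lies in $(\delta_{j+1},8\delta_j]$.

*Step 1: the data term.* Let $t=|Z(v)-g(v)|$ and suppose $t>0$. Since $t\le4\delta_0$, there is $j$ with $5\delta_{j+1}<t\le5\delta_j$.

If the walk stops at a level $i\le j$, then $T_i(v)\ge\delta_i\ge t/5$ by Lemma 2. Otherwise (2.3) gives

$$\max(\delta_{j+1},t/5)<t-4\delta_{j+1}\le|g(u_{j+1})-g(v)|\le t+4\delta_{j+1}\le8\delta_j,$$

so $T_j(v)\ge t/5$. Averaging over $\zeta$, we obtain

$$|\hat x(v)-g(v)|^2\le25\sum_jT_j(v)^2.\tag{2.4}$$

*Step 2: the difference of $Z$ across an edge.* Let $e=\{v,v'\}$ with $v'=v+\mathbf e_k$. If $|\nabla_eg|>\delta_0$, then $|\nabla_e\hat x|\le9|\nabla_eg|$ by (2.3). By (2.1), these edges cost at most 81 times the first sum in (2.2).

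From now on let $|\nabla_eg|\le\delta_0$. Write $u_j,u_j'$ for the two walks and $T_j=T_j(v)$. With $T_{-1}=0$, put

$$S_m=\max\big(T_{m-1},\ T_m\mathbf 1[T_m\ge\delta_m]\big).$$

Say that $e$ is *split* at level $m$ if $q_m(v)\ne q_m(v')$. We claim that

$$|Z(v)-Z(v')|\le9\sum_mS_m\mathbf 1[e\text{ is split at level }m].\tag{2.5}$$

Call $e$ *tied* at level $j$ if both walks reach level $j$, $|g(u_j)-g(u_j')|\le\delta_j$, and either $u_j=u_j'$ or $e$ is split at level $j$. The edge is tied at level 0. If it is tied at all levels, then $Z(v)=Z(v')$. Otherwise let it be tied at level $j$ but not at level $j+1$. By (2.3), $|Z(v)-Z(v')|\le9\delta_j$.

If $e$ is split at neither of the levels $j$ and $j+1$, the walks have the same node and the same next window. They must then both stop at level $j$, and $Z(v)=Z(v')$. If $e$ is split at one of these two levels, there are three cases.

- *One of the walks stops at level $j$.* Lemma 2 gives $T_j\ge\delta_j$. So both $S_j$ and $S_{j+1}$ are at least $\delta_j$.
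- *Both walks continue and $e$ is split at level $j+1$.* Since $e$ is not tied there, $t=|g(u_{j+1})-g(u'_{j+1})|$ lies in $(\delta_{j+1},3\delta_j]$. So $t\le T_j\le S_{j+1}$, and $|Z(v)-Z(v')|\le t+8\delta_{j+1}\le9t$.
- *Both walks continue and $e$ is split at level $j$ but not at level $j+1$.* The walks choose different nodes of the same window. Say $u_{j+1}$ is the earlier one; the other case is symmetric. The walk of $v'$ rejected it, so $\delta_j<|g(u_{j+1})-g(u_j')|\le2\delta_j$. Hence $S_j\ge T_j>\delta_j$.

This proves (2.5).

*Step 3: averaging over $\zeta$.* Let $D_m\in\{1,\dots,2^m\}$ be the least positive integer such that $v_k+D_m$ is the $k$-th coordinate of a point of $L_m$. The lattices are nested, so $D_m$ is nondecreasing in $m$. The edge is split at level $m$ exactly when the $k$-th coordinate of $\zeta_m$ equals $D_m-1$.

Call $m$ *active* if $S_m>0$ and $D_m\le w_m$. For active $m$, put $\sigma_m=S_m/w_m$ and $\gamma_m=S_m/D_m\ge\sigma_m$. By (2.5),

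$$|\nabla_e\hat x|\le9\sum_{m\text{ active}}\sigma_m.$$

We may assume that some level is active. For active $m<m'$ we have $S_m\ge\delta_m$ and $S_{m'}\le8\delta_{m'-1}$, so $\gamma_{m'}\le8\cdot2^{-(m'-m-1)/2}\gamma_m$. Each interval $[a,2a]$ therefore contains at most $C$ of the numbers $\gamma_m$. With $\Gamma=\max_m\sigma_m^{3/4}\gamma_m^{1/4}$, summing two geometric series gives

$$\sum_m\sigma_m\le\sum_m\min\big(\gamma_m,\ \Gamma^{4/3}\gamma_m^{-1/3}\big)\le C\Gamma.$$

For the maximizing $m$ we have $\Gamma=(w_m/D_m)^{1/4}S_m/w_m$. By (2.1) and Lemma 1(1),

$$\phi(|\nabla_e\hat x|)\le C\sum_m\frac{2^m\,\mathbf 1[D_m\le w_m]}{\sqrt{w_mD_m}}\,\big(T_{m-1}(v)^2+T_m(v)^2\big).\tag{2.6}$$

*Step 4: averaging over the lattices.* The law of the sequence $(L_j-v)_j$ does not depend on $v$. To compute the expected sums of (2.4) and (2.6), we may therefore fix this relative position, sum over $v$, and average afterwards.

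With the relative position fixed, $D_m$ is fixed and $K_j(v)-v$ is a fixed set of at most $17^d+1$ points. Hence $\sum_{v\in\Omega}T_j(v)^2\le C(\mathcal A_j+\mathcal B_j)$ by periodicity. Finally, $D_m$ is uniform on $\{1,\dots,2^m\}$, so the fraction in (2.6) has mean $w_m^{-1/2}\sum_{D\le w_m}D^{-1/2}\le2$. Summing over the $d$ directions completes the proof. ∎

### 2.3 The lower bound from rows and columns

In Lemmas 3–5 we assume $\delta_0>0$. The thresholds $\delta_j$ may decrease arbitrarily fast, so it is convenient to index by contrast. For $i\ge0$, put

$$\theta_i=2^{-i}\delta_0,\qquad c_i=\max\{2^j:\delta_j\ge\theta_i\},\qquad\kappa_i=c_i\theta_i^2.$$

Lemma 1(2) gives $c_i\le c_{i+1}\le4c_i$, so $\kappa_i$ is nonincreasing and $\kappa_0=\delta_0^2$. Lemma 1(3) gives

$$c_i\min(|z_m-z_0|,\theta_i)^2\le4\sum_{l=1}^m\phi(|z_l-z_{l-1}|)\qquad(m\le c_i).\tag{2.7}$$

Fix $i^*$, and let all contrast indices in Lemmas 3–5 run over $0,\dots,i^*$. To avoid boundary terms we work on the torus $\mathbb T=\prod_k\mathbb Z/2Rn_k\mathbb Z$, where $R\ge100c_{i^*}$ is an integer. It consists of $R^d$ copies of $\Omega^*$. We will let $R\to\infty$ and then $i^*\to\infty$.

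For each direction $k$, let $z^k$ be a function on $\Omega$ whose restriction to every line of direction $k$ is a minimizer in (1.2). Extend it by reflection. Give an edge $e$ of direction $k$ the *weight* $\phi(|\nabla_ez^k|)$. Edges that cross a reflection plane have weight zero, so

$$\sum_k\sum_{v\in\mathbb T}|z^k(v)-g(v)|^2+(\text{total weight})=(2R)^d\mathcal L(g).\tag{2.8}$$

**Lemma 3.** *Every axis-parallel line of $\mathbb T$ can be divided into intervals $I$, each with a value $a_I\in\mathbb R^p$ and a number $W(I)$, such that the following hold.*

1. *$W(I)$ is at least the total weight of the edges inside $I$ and the edge following $I$.*
2. *If $|I|<2c_i$, then $\kappa_i\le4W(I)$.*
3. *Let $I^k(v)$ be the interval of direction $k$ through $v$, and let $r(v)=\max_k\big(|g(v)-z^k(v)|+|z^k(v)-a_{I^k(v)}|\big)$. Then, as $R\to\infty$,*
$$\mathcal E:=\sum_{v\in\mathbb T}r(v)^2+\sum_IW(I)\le CR^d\mathcal L(g)+O(R^{d-1}).$$

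*Proof.* Consider a line of direction $k$, which is a cycle. Add $\delta_0^2$ to the weight of one of its edges and open the cycle there. Write $\omega(I)$ for the total weight inside an interval $I$, and $\operatorname{osc}(I)$ for the diameter of $z^k(I)$.

Start an interval at the first point not yet covered. Add points one at a time, as long as the line has not ended and the enlarged interval satisfies

$$|I|\operatorname{osc}(I)^2\le32\,\omega(I).\tag{2.9}$$

Repeat until the line is covered. Let $a_I$ be the value of $z^k$ at the first point of $I$. Let $W(I)$ be $\omega(I)$ plus the weight of the following edge. Statement 1 is clear. Statement 3 follows from (2.8) and (2.9), because there are $O(R^{d-1})$ lines.

For statement 2, the last interval has $W(I)\ge\delta_0^2\ge\kappa_i$. For any other $I$ with $|I|<2c_i$, let $I^+$ be $I$ with the next point added, and let $t=\operatorname{osc}(I^+)$. As $I^+$ violates (2.9), we have $2c_it^2>32W(I)$. Some two points of $I^+$ at distance at most $c_i$ have values of $z^k$ that differ by at least $t/2$. So (2.7) gives

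$$c_i\min(t/2,\theta_i)^2\le4W(I)<c_i(t/2)^2.$$

The minimum must be $\theta_i$, which proves statement 2. ∎

Fix $\varepsilon=1/(256d)$. The next lemma combines the $d$ directions: most pixels have a positive density of similar pixels around them.

**Lemma 4.** *There are sets $X_i\subset\mathbb T$ with $\sum_i\theta_i^2|X_i|\le C\mathcal E$ such that every $v\notin X_i$ has the following properties.*

1. *$r(v)\le\varepsilon\theta_i$, and all $d$ intervals through $v$ have at least $2c_i$ points.*
2. *At least $c_i^d/2$ points $u$ satisfy $|u-v|_\infty\le2c_i$ and $|g(u)-g(v)|\le2d\varepsilon\theta_i$.*

*Proof.* Let $Y_i$ be the set where property 1 fails. For each $v$, the numbers $\theta_i^2$ with $\varepsilon\theta_i<r(v)$ add up to at most $Cr(v)^2$. For an interval $I$, let $i_0$ be the first index, if any, with $|I|<2c_{i_0}$. Then $|I|\sum_{i\ge i_0}\theta_i^2\le3\kappa_{i_0}\le12W(I)$. Hence $\sum_i\theta_i^2|Y_i|\le C\mathcal E$.

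Fix $i$. Cut each interval with at least $c_i$ points into pieces of between $c_i$ and $2c_i$ points, and regard each shorter interval as one piece. Starting from $v_0=v$, choose $v_k$ uniformly in the piece of direction $k$ through $v_{k-1}$, for $k=1,\dots,d$. Let $P(v)$ be the probability that one of $v_0,\dots,v_d$ lies in $Y_i$.

Each step preserves counting measure, so $\sum_vP(v)\le(d+1)|Y_i|$. Put $X_i=\{v:P(v)>1/2\}$. Then $Y_i\subset X_i$ and $|X_i|\le2(d+1)|Y_i|$.

If $v\notin X_i$, the paths that avoid $Y_i$ have total probability at least $1/2$. Each of them has probability at most $c_i^{-d}$ and is determined by its endpoint. At each step of such a path, $g$ changes by at most $2\varepsilon\theta_i$. This gives property 2. ∎

The next estimate has to overcome two difficulties. A separate bound for each $i$ would lose a factor equal to the number of scales. Also, two regions of similar intensity may meet only diagonally, as on a chessboard, so that no row or column sees the contrast between them. We follow both regions to coarser scales and charge the pair to the one that disappears first.

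**Lemma 5.** *For any vectors $h_i\in\mathbb Z^d$ with $|h_i|_\infty\le16c_i$,*

$$\sum_i\theta_i^2\,\#\{v\in\mathbb T:\theta_i\le|\Delta_{h_i}g(v)|\le16\theta_i\}\le C\mathcal E.$$

*Proof.* Let $n=16d$. For each $i$, fix a coordinatewise monotone path from $0$ to $h_i$ made of $n$ axis-parallel steps, each of length at most $c_i$. For a counted pair $(v,i)$, translate it to a path $p_0=v,\dots,p_n=v+h_i$. Pairs for which one of these points lies in $X_i$ contribute at most $(n+1)\sum_i\theta_i^2|X_i|\le C\mathcal E$. We discard them.

*Step 1: two ends.* An *end* $\eta$ is an interval $I$ together with one of its two sides. Its position is the extreme pixel of $I$ on that side. Put $a_\eta=a_I$ and $W(\eta)=W(I)+W(\tilde I)$, where $\tilde I$ is the neighbouring interval on that side. Then $\sum_\eta W(\eta)\le4\mathcal E$.

Call a step *large* if $g$ changes by more than $3\varepsilon\theta_i$ across it. A large step exists because $3n\varepsilon=3/16<1$. By Lemma 4(1), its endpoints lie in different intervals of its direction. Let $\eta$ be the end through which the first large step leaves the interval of its starting point. Let $\eta'$ be the end through which the last large step enters the interval of its final point.

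Both $|a_\eta-g(v)|$ and $|a_{\eta'}-g(v+h_i)|$ are at most $3\theta_i/16$. So the two ends are within distance $16c_i$ of each other, and

$$\tfrac58\,\theta_i\le|a_\eta-a_{\eta'}|\le\big(16+\tfrac38\big)\theta_i.\tag{2.10}$$

We also have

$$\varepsilon^2\kappa_i\le4W(\eta).\tag{2.11}$$

Indeed, let $k$ be the direction of the first large step. If this step lands in $\tilde I$, then $z^k$ changes by at least $\varepsilon\theta_i$ across it, and (2.7) applies with Lemma 3(1). Otherwise it passes over $\tilde I$, so $|\tilde I|<c_i$ and Lemma 3(2) applies.

*Step 2: the charging rule.* An end is *alive* at index $l$ if one of the $c_l$ points of its interval nearest to it lies outside $X_l$. If the interval has fewer than $c_l$ points, all of them lie in $X_l$, and the end is not alive. Both $\eta$ and $\eta'$ are alive at $i$.

Divide the indices into *groups* according to the value of $\lfloor\log_2\kappa_l\rfloor$. Each group consists of consecutive indices. Let $l\ge i$ be the largest index in the group of $i$ such that both ends are alive at all of $i,\dots,l$. We make one of two kinds of charge.

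- (a) If $l$ is the last index of its group, charge $(v,i)$ to $(\eta,l)$.
- (b) Otherwise one of the two ends is not alive at $l+1$. Charge $(v,i)$ to the pair formed by that end and $l$.

*Step 3: each pair $(\eta,l)$ receives at most $C\kappa_l$.* Now let $\eta$ denote any end. Fix $i$ first. If $(v,i)$ is charged to $\eta$, then one of $p_0,\dots,p_n$ is among the $c_i$ points of the interval nearest to $\eta$. There are at most $(n+1)c_i$ such $v$. Together they contribute at most $(n+1)\kappa_i\le2(n+1)\kappa_l$.

It remains to bound the number of indices $i$ that charge $(\eta,l)$. For each of them, the other end is alive at $l$. So its interval contains a point outside $X_l$ within distance $c_l$ of that end. Apply Lemma 4 at this point. Since $(2d+1)\varepsilon\theta_l\le\theta_i/8$, (2.10) yields at least $c_l^d/2$ points $u$ within distance $19c_l$ of $\eta$ such that

$$\theta_i/2\le|g(u)-a_\eta|\le17\theta_i.$$

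A given $u$ satisfies these inequalities for at most six values of $i$. At most $(39c_l)^d$ points lie within distance $19c_l$ of $\eta$. Hence at most $12\cdot39^d$ indices $i$ occur.

*Step 4: summation.* For a fixed end $\eta$, the indices $l$ that occur in charges of kind (a) lie in different groups. By (2.11), each of them satisfies $\kappa_l\le4\varepsilon^{-2}W(\eta)$. Their values $\kappa_l$ therefore add up to at most $CW(\eta)$, and the sum over all ends is at most $C\mathcal E$.

In a charge of kind (b), the end is alive at $l$ and not at $l+1$. Its interval then has at least $2c_l$ points, and the $c_l$ points nearest to the end all lie in $X_{l+1}$. A pixel belongs to $d$ intervals, so at most $2d|X_{l+1}|/c_l$ ends have this property. The sum of $\kappa_l$ over these pairs is at most

$$\sum_{l<i^*}2d\,\theta_l^2|X_{l+1}|=8d\sum_{l<i^*}\theta_{l+1}^2|X_{l+1}|\le C\mathcal E.$$

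Together with Step 3, this proves the lemma. ∎

**Proposition 2.** *$\mathcal N(g)\le C\mathcal L(g)$.*

*Proof.* Let $e$ have direction $k$, and let $t=|\nabla_eg|>\delta_0$. Then $\phi(t)\le t^2$ by Lemma 1(1). One of $|\nabla_e(g-z^k)|$ and $|\nabla_ez^k|$ is at least $t/2$, so

$$\phi(t)\le4|\nabla_e(g-z^k)|^2+4\phi(|\nabla_ez^k|).$$

The first sum in (2.2) is therefore at most $16\mathcal L(g)$. If $\delta_0=0$, all other terms vanish, so assume $\delta_0>0$. Define

$$m_i=\max_{|h|_\infty\le16c_i}\#\{v\in\Omega^*:\theta_i\le|\Delta_hg(v)|\le16\theta_i\},\qquad m_i'=\max_{j:\ \delta_j\ge\theta_i}\#\{v\in\Omega^*:v\text{ is }j\text{-isolated}\}.$$

For a difference $t\in(\delta_{j+1},8\delta_j]$ counted in $\mathcal A_j$, choose $i$ with $\theta_i\le\min(t,\delta_j)<2\theta_i$. Then $2^j\le c_i$ and $\theta_i\le t\le16\theta_i$. Moreover $\delta_{j+1}<2\theta_i\le2\delta_j$, which allows at most three values of $j$ for each $i$. For $\mathcal B_j$ with $\delta_j>0$, choose $i$ with $\theta_i\le\delta_j<2\theta_i$, which allows at most two values of $j$. Thus

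$$\sum_j(\mathcal A_j+\mathcal B_j)\le C\sum_i\theta_i^2(m_i+m_i').$$

Suppose that $\delta_j\ge\theta_i$ and that $v$ and all the points $v\pm2^j\mathbf e_k$ lie outside $X_i$. Each $I^k(v)$ has at least $2^{j+1}$ points, so it contains one of $v\pm2^j\mathbf e_k$. The value of $g$ there differs from $g(v)$ by at most $2\varepsilon\theta_i\le\delta_j/d$. So $v$ is not $j$-isolated, and $R^dm_i'\le(2d+1)|X_i|$.

Lemmas 3, 4 and 5 now give

$$R^d\sum_{i\le i^*}\theta_i^2(m_i+m_i')\le C\mathcal E\le CR^d\mathcal L(g)+O(R^{d-1}).$$

Divide by $R^d$, let $R\to\infty$, and then let $i^*\to\infty$. ∎

### 2.4 The global minimum

**Theorem 1.** *For each $d$ there are constants $C,C'$ such that, for every grid $\Omega$, every $p$, every $g:\Omega\to\mathbb R^p$ and every $\phi$ satisfying (H),*

$$\tfrac1d\,\mathcal L(g)\le\min F\le\mathbb E\,F(\hat x)\le C\,\mathcal N(g)\le C'\,\mathcal L(g).$$

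*Proof.* Restrict a minimizer of $F$ to all the lines. Each edge is used once and each pixel $d$ times, which gives the first inequality. The second is trivial, and the others are Propositions 1 and 2. ∎

**Remark 1 (isotropic models).** Let $F^I$ be the energy with regularizer $\sum_v\phi(|(\nabla x)_v|)$, where $(\nabla x)_v$ collects the forward differences at $v$. If $t^2=\sum_kt_k^2$, then (H) gives $\phi(t)\le\sum_k\phi(t_k)\le d\,\phi(t)$. Hence $F^I\le F\le dF^I$, and Theorem 1 holds for $F^I$ with $1/d^2$ in place of $1/d$.

## 3 Applications

### 3.1 Preconditioned DCA for truncated quadratic regularization

Let $\phi(t)=\min(\mu t^2,\lambda)$. If $\mu\le1$, then $\delta_0=0$ and $\hat x=g$. Assume $\mu>1$ and put $J=\lceil\log_4\mu\rceil$. In Definition 1 we can take

$$\delta_j=\sqrt{\lambda/2^j},\quad w_j=1\quad(j<J),\qquad\delta_J=0,\quad w_J=2^J.$$

**Proposition 3.** *For this potential, $\hat x$ can be computed with $O(N+\log\mu)$ operations on vectors of $\mathbb R^p$. The implied constant depends only on $d$.*

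*Proof.* Moves after level $J$ do not change the value of a walk. For $j<J$ we have $\zeta_j=0$, so below level $J$ the state $(q_j,u_j)$ determines the next state. There are at most $7^d$ states for each value of $q_j$, and $q_j$ takes $O(N2^{-j}+1)$ values on $\Omega$.

Compute the successor of each state once. A pass from coarse to fine levels then gives each pixel its stopping value or its node $u_{J-1}$. Finally, $q_J(v)$ takes at most $2^d$ values, and their probabilities are the multilinear interpolation weights of $v$ in $L_J$. So the last step and the average cost $O(1)$ operations per pixel. ∎

For $d=2$, $F/2$ and $F^I/2$ are the anisotropic and isotropic denoising models of [10]. Write either one as $f+P_1-P_2$, where $f(x)=\frac12\|x-g\|^2$, $P_1(x)=\frac\mu2\|\nabla x\|^2$, and $P_2$ is convex. The preconditioned DCA takes $\xi^t\in\partial P_2(x^t)$ and $y^t=x^t+\beta_t(x^t-x^{t-1})$, and sets

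$$x^{t+1}=\arg\min_x\Big\{\langle\nabla f(y^t)-\xi^t,x\rangle+\tfrac12\|x-y^t\|_M^2+P_1(x)\Big\}.\tag{3.1}$$

Here $x^{-1}=x^0$, $0\le\beta_t\le\sup_s\beta_s<1$, and the symmetric matrix $M\succeq I$ encodes the preconditioner. Deng and Sun show that $F(x^t)+\|x^t-x^{t-1}\|_M^2$ is nonincreasing, and likewise for $F^I$ [10, proof of Theorem 2]. With Theorem 1 and Remark 1, this gives the following.

**Corollary 1.** *If (3.1) is started at $x^0=\hat x$, then $\mathbb E\,\sup_tF(x^t)\le C\min F$. The constant does not depend on the image, on $\mu$ and $\lambda$, or on the preconditioner and the extrapolation. The same holds for $F^I$.*

The usual starting points give no such bound.

**Example 1.** Consider $F$ on an $n\times n$ grid with $n$ even, and put $\tau=\sqrt{\lambda/\mu}$.

(a) *Starting at the data.* Let $g$ be the chessboard with values $\pm\tau$. All differences exceed $\tau$, so $x^0=g$ is a fixed point of (3.1). Here $F(g)\ge\lambda n^2$, while $F(0)=\lambda n^2/\mu$. The ratio is at least $\mu$.

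(b) *Starting at zero, with exact solves* ($M=I$). Let $g=\sqrt\lambda$ on the right half and $g=0$ on the left half, and assume $m=\lfloor\sqrt\mu\rfloor\le n/2$. Then $x^1=(I-\mu\Delta)^{-1}g$ is constant on columns. Its differences along a row satisfy

$$(1+2\mu)b_i-\mu(b_{i-1}+b_{i+1})=\sqrt\lambda\,\mathbf 1[i=n/2],\qquad b_0=b_n=0.$$

Comparison with the decaying solution on $\mathbb Z$ gives $0\le b_i\le\sqrt{\lambda/(1+4\mu)}<\tau$. So $\xi^1=0$, and the iteration stays at $x^1$.

On each row there are $m$ disjoint pairs of pixels $u,u'$ at distance $m$ on opposite sides of the step. For each of them,

$$\lambda\le3\big(|x^1(u)-g(u)|^2+|x^1(u')-g(u')|^2+m\|b\|^2\big).$$

Summing and using $m^2\le\mu$ gives $F(x^1)\ge nm\lambda/3$, while $F(g)=n\lambda$. The ratio is at least $\lfloor\sqrt\mu\rfloor/3$.

### 3.2 Certificates and convex relaxation

For the truncated quadratic and Potts potentials, $\mathcal L(g)$ can be computed exactly by dynamic programming [18, 19]. Suppose $\mathcal L(g)>0$, and let $x$ be the output of any method. Then $dF(x)/\mathcal L(g)$ is a computable upper bound for $F(x)/\min F$. By Theorem 1, it overestimates this ratio by at most a constant factor.

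Next consider the convex relaxation

$$F_{\rm LP}=\inf\Big\{\sum_v\int|a-g(v)|^2\,d\pi_v(a)+\sum_e\int\phi(|a-b|)\,d\pi_e(a,b)\Big\}.$$

The infimum is over probability measures $\pi_v$ on $\mathbb R^p$ and couplings $\pi_e$ of the two measures at the endpoints of each edge. This is the relaxation of [8] with continuous labels.

**Corollary 2.** *For every $\phi$ satisfying (H), $F_{\rm LP}\le\min F\le CF_{\rm LP}$.*

*Proof.* Point masses give the first inequality. On a line, the couplings $\pi_e$ are the two-point marginals of a Markov chain. The expected one-dimensional energy of this chain is at least the minimum in (1.2). Summing over the lines gives $\mathcal L(g)\le dF_{\rm LP}$, and Theorem 1 applies. ∎

### 3.3 The Mumford–Shah functional

Since the constant in Theorem 1 does not depend on $\phi$, the theorem passes to the continuum. Let $U=(0,1)^d$, $g\in L^2(U)$ and $\mu,\lambda>0$. For $u\in SBV(U)$ with jump set $J_u$, put

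$$MS(u)=\int_U\big(|u-g|^2+\mu|\nabla u|^2\big)+\lambda\mathcal H^{d-1}(J_u).$$

Let $\mathrm{ms}(g)=\inf MS$, and use the same notation in dimension one. Let $g_{k,y}$ be the restriction of $g$ to the line of direction $k$ whose other coordinates are $y$, and set

$$\ell(g)=\sum_{k=1}^d\int_{(0,1)^{d-1}}\mathrm{ms}(g_{k,y})\,dy.$$

**Corollary 3.** *$\frac1d\,\ell(g)\le\mathrm{ms}(g)\le C\,\ell(g)$.*

*Proof.* The first inequality follows by restricting $SBV$ functions to lines [2, Section 3.11]. By the triangle inequality, $\sqrt{\mathrm{ms}}$ and $\sqrt\ell$ are Lipschitz on $L^2(U)$. For the second inequality we may therefore assume that $g$ is Lipschitz.

Sample $g$ on the grid $\{0,h,\dots,1\}^d$. Let $F_h$ and $\mathcal L_h$ be (1.1) and (1.2) for $\phi(t)=\min(\mu t^2/h^2,\lambda/h)$. The continuous one-dimensional minimizers $z$ are bounded by $\|g\|_\infty$ and have uniformly bounded variation. Sampling them thus changes the data term by $O(h)$. Taking $z$ right-continuous, we also have

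$$h\,\phi(|z(t+h)-z(t)|)\le\mu\int_t^{t+h}|z'|^2+\lambda\,\#\big(J_z\cap(t,t+h]\big).$$

Since $y\mapsto\mathrm{ms}(g_{k,y})$ is continuous, it follows that $\limsup_{h\to0}h^d\mathcal L_h\le\ell(g)$.

Let $x_h$ minimize $F_h$, so that $F_h(x_h)\le C\mathcal L_h$ by Theorem 1. Call a grid cell *broken* if one of its edges costs $\lambda/h$. There are at most $ChF_h(x_h)/\lambda$ broken cells, so their total volume is $O(h)$. Let $u_h$ be zero on the broken cells and the multilinear interpolant of $x_h$ on the others. Its jump set lies in the faces of the broken cells. Estimating the three terms cell by cell gives $MS(u_h)\le Ch^dF_h(x_h)+O(h)$. Now let $h\to0$. ∎

## 4 Discussion and Conclusions

For every half-quadratic potential, the global minimum of the denoising energy is determined up to a constant by the one-dimensional problems on rows and columns. For the truncated quadratic, this gives a certificate of near-optimality and a starting point for the preconditioned DCA at the cost of $O(N+\log\mu)$ operations.

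The result has limits. The constant produced by the proof is very large and grows exponentially with $d$. We have not tried to optimize it, and we report no numerical experiments. The best constant for $d=2$ is open, as is the question of whether $C_d$ in (1.3) can be taken independent of $d$.

The data term at every pixel is also essential. Suppose that only two pixels are observed, with different values and on no common line. Then every one-dimensional minimum is zero, while the truncated quadratic minimum on the grid is positive. So (1.3) does not extend to inpainting, and a version for deblurring would need a different lower bound.
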